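\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Squatters for Free: The Sharp Probe Complexity of\\ Tool Identity under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier sends shared probes to $N$ candidate tools and must name the one whose mean distance to a trusted reference is smallest by a margin $\gamma$. The main theorem of ProbeID shows that $2\gamma^{-2}\log(2N/\delta)$ independent probes suffice for error $\delta$, however the candidates depend on each other. We determine the optimal budget. As $\gamma\to0$ and $N/\delta\to\infty$, at any relative rates, it is
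\[
\frac{1+o(1)}{2\gamma^2}\Big(\sqrt{\log(1/\delta)}+\sqrt{\log\max\{N,1/\delta\}}\Big)^2 .
\]
To first order, a pool of $1/\delta$ candidates therefore costs no more than a pool of two. The result extends to a variance bound, and choosing the smallest empirical distance does not attain it. The optimal rule comes from a minimax argument and is not explicit. We also give a linear-time tournament that allows stateful and adaptive candidates and errs with probability at most $6N^{1/3}\exp(-m\gamma^2/(2+8\gamma))$ after $m$ probes. Suitably tuned, it is first-order optimal in that larger model.
\end{abstract}

\section{Introduction}
An agent that picks tools from an open registry can be misled by a squatter, a tool that copies a trusted description and behaves differently. ProbeID \citep{chen2026} defends against this by sending the same probes to every candidate and selecting the one whose responses are nearest to a recorded reference. Its Theorem~1 assumes that the intended tool, called the gold, is among $N$ candidates and beats every wrong one by $\gamma$ in mean distance. It shows that this nearest-fingerprint rule errs with probability at most $\delta$ once the number of i.i.d.\ probes satisfies
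\begin{equation}
m>\frac{2}{\gamma^2}\log\frac{2N}{\delta}.
\label{eq:source}
\end{equation}

However, the lower bound that accompanies this theorem matches it only up to a constant, at fixed $\delta$, and uses independent candidates. Candidates that answer the same probe are dependent, and whoever writes the squatters chooses the dependence. Two constructions are classical. A single squatter can be perfectly anticorrelated with the gold, or a crowd of squatters can be independent of it and of each other. The first makes high confidence expensive and the second makes large pools expensive. The optimal budget depends on whether an adversary can impose both costs at once.

We prove that with i.i.d.\ probes it cannot. The optimal budget is the larger of the two classical costs, so no dependence structure is harder than those two. This is a property of the best rule and fails for the nearest-fingerprint rule. It also fails for every rule when candidates may adapt to earlier probes, and we find the optimal budget in that case too.

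We make three contributions.
\begin{itemize}
\item The sharp first-order probe complexity in the model of Equation~\eqref{eq:source} and of its variance-aware refinement, uniformly in $N$ and $\delta$ (Theorem~\ref{thm:main}). It is half of Equation~\eqref{eq:source} at $N=1/\delta$ and a quarter of it for fixed $\delta$ and large $N$.
\item The sharp budget of the nearest-fingerprint rule, which shows that no better analysis of that rule reaches the optimum (Proposition~\ref{prop:nearest}).
\item An explicit rule with a finite-sample guarantee for stateful candidates (Theorem~\ref{thm:tournament}), with a matching lower bound (Theorem~\ref{thm:stateful}).
\end{itemize}

\section{Related work}
\paragraph{Selection with a margin.} The problem is indifference-zone selection \citep{bechhofer1954} with unknown dependence. For independent Gaussian populations of variance $\sigma^2$ and fixed $\delta$, a theorem of Robbins and Siegmund gives the budget $(2+o(1))\sigma^2\gamma^{-2}\log N$ \citep[see][]{jacobovic2017}, and \citet{dudewicz1969} treats fixed $N$ and small $\delta$. The joint dependence on $N$ and $\delta$ for independent populations is the reliability function of orthogonal signals \citep{gallager1968}. The lower bound in Theorem~\ref{thm:main} repeats these calculations for Bernoulli scores. The new part is the matching upper bound under arbitrary dependence.

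\paragraph{Dependent candidates.} Equation~\eqref{eq:source} is the finite-class uniform convergence bound \citep{shalev2014}. \citet{saad2023} identify the best of several dependent arms at a cost governed by the variances of pairwise differences, and \citet{painsky2026} builds confidence sets for the winner from pairwise variances and Rademacher averages. These methods gain on favorable dependence. Their worst-case guarantees still charge for $\log N$ on top of $\log(1/\delta)$, and their lower bounds do not fix the constant. Recent work on the gap-entropy conjecture \citep{aronow2026} concerns a different cost, the number of individual pulls of independent arms, up to constant factors.

\paragraph{Adaptive adversaries and betting.} For two convex hypotheses, an adaptive adversary has the same error exponent as an i.i.d.\ one \citep{brandao2020}. Theorems~\ref{thm:main} and~\ref{thm:stateful} separate the two when the number of hypotheses grows. Sequential model confidence sets \citep{arnold2024} compare models through conditional means by averaging pairwise betting processes. Our tournament also tests by betting \citep{waudby2024} and uses product weights in the manner of \citet{cesabianchi2007}, with each candidate betting against a weighted group.

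\paragraph{Proof techniques.} The functional in our main proof is modeled on that of \citet{gallager1965}. Its analysis borrows the freezing of Gibbs weights in the random energy model \citep{derrida1981}, whose link to decoding exponents is developed by \citet{merhav2009}. Adding one observation, and averaging over temperatures to control fluctuations, are standard devices for spin glasses \citep{talagrand2011}. Bounding a selection bias by a relative entropy follows \citet{russo2016}.

\section{Selecting a tool from shared probes}
\subsection{Problem setup}
A pool holds at most $N\ge2$ candidates, where $N$ is the $n+k$ of \citet{chen2026}. On probe $t$, candidate $j$ receives a score $Z_{t,j}\in[0,1]$, the distance between its canonicalized response and the reference. The coordinates of the vector $Z_t$ may be arbitrarily dependent. One candidate $\star$ is the gold. A candidate is behaviorally equivalent to the gold when their canonicalized responses agree almost surely, so that their scores agree too. We call such a candidate a twin. The gold and its twins are correct and all other candidates are wrong.

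A rule reads $Z_1,\dots,Z_m$ and returns a candidate, possibly at random. The nearest-fingerprint rule returns a minimizer of $\widehat Z_j=m^{-1}\sum_tZ_{t,j}$. Logarithms are natural, $\delta\in(0,1/2]$, and
\[
a=\log N,\qquad b=\log(1/\delta).
\]

\subsection{A tournament between groups}
Algorithm~\ref{alg:tournament} halves the pool repeatedly and reuses the same $m$ probes in every match. Within a match, $W_i$ accumulates evidence that $i$ is not the gold. Each candidate is compared with a weighted average of the opposite half, with more weight on the members that remain plausible. The pool sizes decrease geometrically, so the rule takes $O(mN)$ operations.

\begin{algorithm}[t]
\caption{Group tournament}
\label{alg:tournament}
\begin{algorithmic}[1]
\STATE \textbf{Input:} pool $C$, scores $Z_1,\dots,Z_m$, margin $\gamma$, parameter $\eta\ge3$
\STATE $\beta\gets\gamma\big/\big(\frac{\eta+1}{4}+\frac{\eta+8}{3}\gamma\big)$
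\WHILE{$|C|>1$}
\STATE split $C$ by index into $A$ and $B$, with sizes differing by at most one, and set every $W_i\gets1$
\FOR{$t=1,\dots,m$}
\STATE let $x$ and $y$ be the averages of $Z_{t,i}$ over $A$ and over $B$, with weights proportional to $W_i^{-\eta}$
\STATE $W_i\gets W_i\,(1+\beta(Z_{t,i}-y))$ for $i\in A$, and $W_i\gets W_i\,(1+\beta(Z_{t,i}-x))$ for $i\in B$
\ENDFOR
\STATE $C\gets$ the half with the larger sum of $W_i^{-\eta}$, with ties going to $A$
\ENDWHILE
\STATE \textbf{return} the remaining candidate
\end{algorithmic}
\end{algorithm}

\section{Sharp identity guarantees under squatting}
\label{sec:theory}
The budgets depend on what the margin is assumed to mean across probes.

\begin{definition}[Margin and budgets]
In the \emph{independent-probe model}, the vectors $Z_t$ are i.i.d., $\E[Z_{t,j}-Z_{t,\star}]\ge\gamma>0$ for every wrong $j$, and $\Var Z_{t,j}\le\sigma^2$ for every $j$, where $0<\sigma\le1/2$. In the \emph{stateful model}, the only requirement is
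\[
\E[Z_{t,j}-Z_{t,\star}\mid Z_1,\dots,Z_{t-1}]\ge\gamma
\]
for every $t$ and every wrong $j$. The budgets $m_{\mathrm{ind}}$ and $m_{\mathrm{st}}$ are the least $m$ for which some rule errs with probability at most $\delta$ on every pool of the respective model.
\end{definition}

The variance condition is vacuous at $\sigma=1/2$, which is the setting of Equation~\eqref{eq:source}.

\begin{theorem}[Sharp probe complexity]
\label{thm:main}
For every $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$, such that whenever $N/\delta\ge K$ and $\gamma\le\sigma^2/K$,
\begin{equation}
1-\varepsilon\;\le\;\frac{m_{\mathrm{ind}}}{2\sigma^2\gamma^{-2}\big(\sqrt b+\sqrt{\max\{a,b\}}\big)^2}\;\le\;1+\varepsilon .
\label{eq:main}
\end{equation}
\end{theorem}

No relation between $N$ and $\gamma$ is required, so the pool can be far larger than the number of probes. For every $N\le1/\delta$ the budget is $(8+o(1))\sigma^2\gamma^{-2}\log(1/\delta)$, the same as for two candidates. In comparison, the variance-aware bound of \citet{chen2026} has leading term $8\sigma^2\gamma^{-2}\log(2N/\delta)$.

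The proof bounds the Bayes error under an arbitrary prior by a functional that puts Gibbs weights on two parts of the pool (Appendix~\ref{app:main}). The gold has a margin over the candidates in its own part, and this forces the weights on each part to have entropy $o(a+b)$. The margin across the two parts then gives the budget. A rejection-sampling argument controls the selection bias without a Gaussian approximation, which is why the result is uniform in $N$. The lower bound is in Appendix~\ref{app:lower}.

\paragraph{The nearest-fingerprint rule.} Equation~\eqref{eq:source} can be improved in an elementary way by giving the gold its own Hoeffding radius and taking the union bound over the wrong candidates only. That improvement is the last one available for this rule (Appendix~\ref{app:nearest}).

\begin{proposition}[Nearest fingerprint]
\label{prop:nearest}
In the independent-probe model with $\sigma=1/2$, as $\gamma\to0$ and $N/\delta\to\infty$, the least budget at which the nearest-fingerprint rule has worst-case error at most $\delta$ is $(1+o(1))(\sqrt b+\sqrt{a+b})^2/(2\gamma^2)$.
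\end{proposition}

\paragraph{Stateful and adaptive candidates.} Stateful tools lie outside the theorem of \citet{chen2026}. The tournament covers them whenever the margin holds conditionally on the past (Appendix~\ref{app:tournament}).

\begin{theorem}[Tournament guarantee]
\label{thm:tournament}
In the stateful model without twins, for every $m$ and every $\eta\ge3$, Algorithm~\ref{alg:tournament} errs with probability at most
\[
2\eta\,N^{1/\eta}\exp\Big(-\frac{m\gamma^2}{(\eta+1)/2+2(\eta+8)\gamma/3}\Big).
\]
\end{theorem}

At $\eta=3$ the exponent is that of Equation~\eqref{eq:source} up to a factor $1+O(\gamma)$, while the factor $N$ becomes $N^{1/3}$. Twins can be removed beforehand with $O(\gamma^{-1}\log(N/\delta))$ probes (Lemma~\ref{lem:twins}). With $\eta=\max\{3,\sqrt{a/b}\}$ the resulting rule attains the following budget.

\begin{theorem}[Stateful probe complexity]
\label{thm:stateful}
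As $\gamma\to0$ and $N/\delta\to\infty$,
\[
m_{\mathrm{st}}=\frac{1+o(1)}{\gamma^2}\times
\begin{cases}
2b+\frac23a, & a\le9b,\\[2pt]
\frac12(\sqrt a+\sqrt b)^2, & a\ge9b.
\end{cases}
\]
\end{theorem}

The hard instance for $a<9b$ begins as an independent crowd, waits until two candidates lead, and then makes those two anticorrelated (Appendix~\ref{app:lower}). Theorem~\ref{thm:main} shows that no i.i.d.\ pool is as hard.

\section{Comparison of budgets}
Table~\ref{tab:budgets} evaluates the formulas. Whenever $a/b$ tends to a positive finite limit, both the tournament and the optimal rule beat the nearest-fingerprint rule by a constant factor. For $a\ge9b$ the tournament is first-order optimal for independent probes as well, and at $\sigma=1/2$ it is always within a factor $4/3+o(1)$ of that optimum.

\begin{table}[ht]
\centering
\caption{\textbf{The first $1/\delta$ candidates are free only for the optimal rule.} Leading budgets at $\sigma=1/2$, in units of $\gamma^{-2}\log(1/\delta)$, as $\gamma,\delta\to0$.}
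\label{tab:budgets}
\begin{tabular}{lcccc}
\toprule
 & $N=2$ & $N=\delta^{-1}$ & $N=\delta^{-3}$ & $N=\delta^{-9}$\\
\midrule
Equation~\eqref{eq:source} & 2 & 4 & 8 & 20\\
nearest fingerprint (Proposition~\ref{prop:nearest}) & 2 & 2.91 & 4.5 & 8.66\\
tournament, stateful optimum (Theorem~\ref{thm:stateful}) & 2 & 2.67 & 4 & 8\\
independent-probe optimum (Theorem~\ref{thm:main}) & 2 & 2 & 3.73 & 8\\
\bottomrule
\end{tabular}
\end{table}

The same comparison can be read at a fixed budget. For a pool of size $N=e^{m\gamma^2/2}\to\infty$ with $\gamma\to0$, Equation~\eqref{eq:source} gives no guarantee. The worst-case error is $N^{-9/16+o(1)}$ for the nearest-fingerprint rule and $N^{-1+o(1)}$ for the optimal rule.

\section{Limitations}
Theorem~\ref{thm:main} proves that a rule exists, and we know no efficient rule that attains it throughout. The sharp constants are asymptotic, so they do not establish a gain for small pools or large margins. The rules use $\gamma$ and, in Theorem~\ref{thm:main}, $\sigma$, both of which are already needed to set a budget. Every candidate must be the gold, a twin, or separated by the margin. A copy that agrees with a stochastic gold only in distribution is not covered. We count shared probes and not individual tool calls, and we do not treat abstention or a pool without the gold. An adversary that learns a finite probe bank can remove the conditional margin and so leave the stateful model.

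\section{Conclusion}
With independent probes, the first-order cost of identifying a tool under arbitrary dependence is set by either one anticorrelated squatter or an independent crowd. Adaptive candidates can combine the two, and a linear-time tournament pays the least possible first-order price for that.

\section*{Reproducibility statement}
The paper reports no experiments. Table~\ref{tab:budgets} follows from the stated formulas, and all proofs are in the appendix.

\begin{thebibliography}{99}
\bibitem[Arnold et~al.(2024)]{arnold2024} S.~Arnold, G.~Gavrilopoulos, B.~Schulz, and J.~Ziegel. Sequential model confidence sets. arXiv:2404.18678, 2024.
\bibitem[Aronow et~al.(2026)]{aronow2026} P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem[Bechhofer(1954)]{bechhofer1954} R.~E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Ann. Math. Statist.}, 25, 1954.
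\bibitem[Boucheron et~al.(2013)]{blm2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Brand\~ao et~al.(2020)]{brandao2020} F.~Brand\~ao, A.~Harrow, J.~Lee, and Y.~Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem[Cesa-Bianchi et~al.(2007)]{cesabianchi2007} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Chen et~al.(2026)]{chen2026} G.~Chen, S.~Zhang, H.~He, Q.~Lv, Y.-A. Huang, and Z.-A. Huang. ProbeID: Verifying MCP tool identity for LLM agents under registry drift. arXiv:2610.33633, 2026.
\bibitem[Derrida(1981)]{derrida1981} B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.
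\bibitem[Dudewicz(1969)]{dudewicz1969} E.~J. Dudewicz. An approximation to the sample size in selection problems. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[Gallager(1965)]{gallager1965} R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 11, 1965.
\bibitem[Gallager(1968)]{gallager1968} R.~G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[Jacobovic and Zuk(2017)]{jacobovic2017} R.~Jacobovic and O.~Zuk. On the asymptotic efficiency of selection procedures for independent Gaussian populations. arXiv:1707.00314, 2017.
\bibitem[Merhav(2009)]{merhav2009} N.~Merhav. Relations between random coding exponents and the statistical physics of random codes. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem[Painsky(2026)]{painsky2026} A.~Painsky. Inferring the winner among dependent binomials. arXiv:2612.20565, 2026.
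\bibitem[Russo and Zou(2016)]{russo2016} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem[Saad et~al.(2023)]{saad2023} E.~M. Saad, G.~Blanchard, and N.~Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Sion(1958)]{sion1958} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Talagrand(2011)]{talagrand2011} M.~Talagrand. \emph{Mean Field Models for Spin Glasses}. Springer, 2011.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86, 2024.
\end{thebibliography}

\clearpage
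\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendix~\ref{app:main} proves the upper bound of Theorem~\ref{thm:main}. Appendix~\ref{app:tournament} analyzes the tournament, Appendix~\ref{app:lower} proves the lower bounds for all rules, and Appendix~\ref{app:nearest} treats the nearest-fingerprint rule.

\section{Proof of the upper bound in Theorem~\ref{thm:main}}
\label{app:main}
We use three standard inequalities \citep{blm2013}. Bennett's bound states that a variable $X\in[0,1]$ satisfies $\log\E e^{\pm\lambda(X-\E X)}\le(e^\lambda-1-\lambda)\Var X$ for $\lambda\ge0$. The Donsker--Varadhan inequality is $\E_Qf\le\mathrm{KL}(Q\Vert P)+\log\E_Pe^f$. Pinsker's inequality is $\|Q-P\|_1^2\le2\,\mathrm{KL}(Q\Vert P)$.

\subsection{Reduction to a Bayes problem}
\begin{lemma}[Removing twins]
\label{lem:twins}
In either model, run $m_0=\lceil\gamma^{-1}\log(2N/\delta)\rceil$ probes, group the candidates with identical score sequences, and keep one from each group. With probability at least $1-\delta/2$, exactly one correct candidate remains.
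\end{lemma}

For a wrong $j$ we have $Z_{t,j}-Z_{t,\star}\le\mathbf 1[Z_{t,j}\ne Z_{t,\star}]$, so the two scores differ with conditional probability at least $\gamma$. Some wrong candidate therefore joins the gold's group with probability at most $N(1-\gamma)^{m_0}\le\delta/2$. Otherwise that group consists of exactly the correct candidates. $\qquad\blacksquare$

\medskip
It suffices to reach error $\delta/2$ on fresh probes for pools without twins. Fix a pool size between $2$ and $N$, a margin $\gamma<1$, and a budget $m$ at which no rule does so. We derive inequalities from this assumption and reach a contradiction in Appendix~\ref{app:parameters}.

Round each score at random, without bias, to a neighboring multiple of $1/\lceil1/\gamma\rceil$. The score vectors then lie in a finite set $\Omega$, their means are unchanged, and their variances are at most $\sigma^2+\gamma^2/4$. For a law $\theta$ on $\Omega$, write $\mu_j(\theta)$ for the mean of coordinate $j$. Say that $\theta$ has label $i$ if $\mu_j(\theta)-\mu_i(\theta)\ge\gamma$ for all $j\ne i$.

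The randomized rules on $\Omega^m$ form a compact convex set, and the average error is bilinear in the rule and the prior. The minimax theorem \citep{sion1958} therefore equates the minimax error with the supremum of the Bayes errors of finitely supported priors. Choose such a prior $\pi$ with Bayes error above $\delta/2$. By continuity we may give every label positive mass, using coordinate permutations, and mix each law with a small amount of a full-support law of the same label. The variances stay below $\sigma^2+\gamma^2$, so every $\theta$ in the support of $\pi$ satisfies
\begin{equation}
\log\E_{\omega\sim\theta}\,e^{\pm\lambda(\omega_j-\mu_j(\theta))}\le\psi(\lambda):=(\sigma^2+\gamma^2)(e^\lambda-1-\lambda).
\label{eq:bennett}
\end{equation}
For $z\in\Omega^n$ put
\[
P_i(z)=\sum_{\theta\text{ with label }i}\pi(\theta)\,\theta^{\otimes n}(z)>0 .
\]
The Bayes error is $\sum_{z\in\Omega^m}(\sum_iP_i-\max_iP_i)$. Assign each candidate independently and uniformly to $A$ or $B$. For each $z$,
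\[
\E\min\Big\{\sum_AP_i,\sum_BP_i\Big\}\ge\frac{\E\big[\sum_AP_i\sum_BP_i\big]}{\sum_iP_i}=\frac{\sum_{i\ne j}P_iP_j}{4\sum_iP_i}\ge\frac14\Big(\sum_iP_i-\max_iP_i\Big).
\]
We can thus fix a partition, necessarily with both parts nonempty, for which
\begin{equation}
\sum_{z\in\Omega^m}\min\Big\{\sum_AP_i(z),\sum_BP_i(z)\Big\}\ge\delta/8 .
\label{eq:cut}
\end{equation}

\subsection{A functional and its Gibbs weights}
Take $\rho_A,\rho_B\in(1,2]$ and set $\alpha_A=1/\rho_A$ and $\alpha_B=1/\rho_B$. For a nonnegative vector $x$ indexed by the candidates, define
\[
\|x\|_A=\Big(\sum_{i\in A}x_i^{\alpha_A}\Big)^{\rho_A},\qquad
\|x\|_B=\Big(\sum_{i\in B}x_i^{\alpha_B}\Big)^{\rho_B},\qquad
\Phi(x)=\sqrt{\|x\|_A\|x\|_B},
\]
and let $F_n=\sum_{z\in\Omega^n}\Phi(P(z))$. The function $\Phi$ is nondecreasing, concave and homogeneous of degree one, hence superadditive. Consequently, passing all the $P_i$ through one Markov kernel cannot decrease $\sum_z\Phi(P(z))$. We call this data processing. Dropping an observation is such a kernel. Together with $\sum_Ax_i\le\|x\|_A\le N\sum_Ax_i$, its analogue for $B$, and Equation~\eqref{eq:cut}, this gives
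\begin{equation}
N\ge F_0\ge F_1\ge\dots\ge F_m\ge\delta/8 .
\label{eq:monotone}
\end{equation}

Fix $1\le n<m$. Draw $z\in\Omega^n$ from $Q(z)=\Phi(P(z))/F_n$. Given $z$, independently draw $g,g'\in A$ and $w,w'\in B$ with the respective weights
\[
p_i(z)=\big(P_i(z)/\|P(z)\|_A\big)^{\alpha_A},\qquad q_i(z)=\big(P_i(z)/\|P(z)\|_B\big)^{\alpha_B}.
\]
Unmarked expectations in the rest of this appendix refer to this experiment. Let $\widehat Z_j(z)$ be the empirical mean of coordinate $j$, and let $\nu_{ij}(z)$ be the posterior mean of $\mu_j(\theta)$ under $\pi$ given label $i$ and sample $z$. Define the residuals
\[
e_{ij}=\widehat Z_j-\nu_{ij},\qquad G_j=-\frac12\Big(\sum_{i\in A}p_ie_{ij}+\sum_{i\in B}q_ie_{ij}\Big),
\]
and the quantities
\[
u_A=\E e_{gg},\qquad c_A=\E(e_{gg}-e_{g'g}),\qquad v_A=\E G_g=-\tfrac12\E(e_{g'g}+e_{wg}),
\]
\[
\kappa_A=\Pr[g=g'],\qquad \iota_A=-\log p_g,\qquad H_A=\E\iota_A\in[0,\log N].
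\]
Quantities with subscript $B$ are defined by exchanging the two parts. Every statement below about $A$ also holds for $B$.

\subsection{Four estimates}
\begin{lemma}[Margins]
\label{lem:margin}
We have $c_A\ge\gamma(1-\kappa_A)$ and
\[
2\gamma\le2(u_A+u_B)+(2v_A-c_A)+(2v_B-c_B).
\]
\end{lemma}

For $i\ne j$ the empirical means cancel in
\[
e_{ii}-e_{ij}+e_{jj}-e_{ji}=(\nu_{ij}-\nu_{ii})+(\nu_{ji}-\nu_{jj})\ge2\gamma,
\]
and for $i=j$ the left side is zero. Taking the exchangeable pair $(i,j)=(g,g')$ gives the first claim. Taking $(i,j)=(g,w)$ gives $2\gamma\le u_A+u_B-\E e_{wg}-\E e_{gw}$. The definitions give $-\E e_{wg}=2v_A+u_A-c_A$, and likewise $-\E e_{gw}=2v_B+u_B-c_B$. $\qquad\blacksquare$

\medskip
The law $Q$ describes a rare event under the prior. A direct change of measure would therefore bound $v_A$ with an extra $\log(1/\delta)$, which the next lemma avoids.

\begin{lemma}[Selection bias]
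\label{lem:tilt}
If $\lambda>0$ and $r$ is an integer with $e^2\lambda n\le r\le n$, then
\[
v_A\le\frac{1}{\lambda n}\Big(\log N+\log\frac{F_{n-r}+e^{-r}F_0}{F_n}\Big)+\frac{\psi(\lambda)}{\lambda}.
\]
\end{lemma}

Fix a coordinate $j$. Tilt each law to $\tilde\theta(\omega)\propto\theta(\omega)e^{-\lambda\omega_j}$, and define $\tilde P_i$ from the tilted laws with the original labels and prior masses. By Equation~\eqref{eq:bennett},
\[
\tilde\theta^{\otimes n}(z)\ge\theta^{\otimes n}(z)\exp\big(-\lambda n(\widehat Z_j-\mu_j(\theta))-n\psi(\lambda)\big).
\]
Jensen's inequality over the posterior gives $\tilde P_i\ge P_i\exp(-\lambda ne_{ij}-n\psi(\lambda))$. For any real numbers $h_i$, a second use of Jensen's inequality gives
\[
\|(P_ie^{h_i})_i\|_A=\|P\|_A\Big(\sum_Ap_ie^{\alpha_Ah_i}\Big)^{\rho_A}\ge\|P\|_A\exp\Big(\sum_Ap_ih_i\Big).
\]
Hence $\Phi(\tilde P)\ge\Phi(P)\exp(\lambda nG_j-n\psi(\lambda))$, and summing over $z$ yields
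\begin{equation}
\E e^{\lambda nG_j}\le\frac{e^{n\psi(\lambda)}}{F_n}\sum_{z\in\Omega^n}\Phi(\tilde P(z)).
\label{eq:mgf}
\end{equation}

We now undo the tilt with a kernel that does not depend on $\theta$. Keep each observation $\omega$ independently with probability $e^{-\lambda(1-\omega_j)}$. Output the first $n-r$ kept observations, or a failure symbol if there are too few. Under $\tilde\theta^{\otimes n}$, conditionally on which positions are kept, the kept observations are i.i.d.\ with law $\theta$. Each position is discarded with probability at most $\lambda$, so failure has probability at most $\binom nr\lambda^r\le(e\lambda n/r)^r\le e^{-r}$. The image of $\tilde P_i$ is therefore at most $P_i$ on $\Omega^{n-r}$, and at most $e^{-r}$ times the prior mass of label $i$ on the failure symbol. Data processing gives
\[
\sum_z\Phi(\tilde P(z))\le F_{n-r}+e^{-r}F_0 .
\]
Insert this in Equation~\eqref{eq:mgf} and use $e^{\lambda nv_A}\le\E e^{\lambda nG_g}\le\sum_j\E e^{\lambda nG_j}$. $\qquad\blacksquare$

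\begin{lemma}[One more probe]
\label{lem:cavity}
We have
\[
|\alpha_Ac_A-v_A|\le\Big(3+\sqrt{2/(\rho_A-1)}\Big)\Big(1-\frac{F_{n+1}}{F_n}\Big).
\]
\end{lemma}

Write $\alpha=\alpha_A$ and $\rho=\rho_A$. Given $z$, the predictive law $R_i(\omega)=P_i(z,\omega)/P_i(z)$ on $\Omega$ has coordinate means $\nu_{ij}$. Define the following functions of $(z,\omega)$,
\[
U=\Big(\sum_Ap_iR_i^{\alpha}\Big)^{\rho},\quad \bar U=\sum_Ap_iR_i,\quad
V=\Big(\sum_Bq_iR_i^{\alpha_B}\Big)^{\rho_B},\quad \bar V=\sum_Bq_iR_i,\quad y_i=(R_i/U)^\alpha .
\]
Then $\Phi(P(z,\omega))=\Phi(P(z))\sqrt{UV}$ and $p_i(z,\omega)=p_i(z)y_i$. Since $U\le\bar U$ and $V\le\bar V$, the three terms on the right of
\begin{equation}
\Delta:=\tfrac12(\bar U+\bar V)-\sqrt{UV}=\tfrac12(\bar U-U)+\tfrac12(\bar V-V)+\tfrac12(\sqrt U-\sqrt V)^2
\label{eq:delta}
\end{equation}
are nonnegative. Moreover $\E\sum_\omega\Delta=1-F_{n+1}/F_n$.

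The function $\Phi(P(z,\omega))\,p_i(z,\omega)$ is symmetric in its $n+1$ observations. It therefore gives the last observation the same mean as the average of the first $n$, so
\[
\E\sum_{i\in A}p_i\sum_\omega y_i\sqrt{UV}\,(\widehat Z_i-\omega_i)=0 .
\]
Replacing $y_i\sqrt{UV}$ by its linearization $M_i=\alpha R_i+(\frac12-\alpha)\bar U+\frac12\bar V$ turns the left side into
\[
\E\big[\alpha e_{gg}+(\tfrac12-\alpha)e_{g'g}+\tfrac12e_{wg}\big]=\alpha c_A-v_A .
\]
As $|\widehat Z_i-\omega_i|\le1$, it remains to prove the pointwise bound
\begin{equation}
\sum_Ap_i\big|y_i\sqrt{UV}-M_i\big|\le\big(3+\sqrt{2/(\rho-1)}\big)\Delta .
\label{eq:pointwise}
\end{equation}
Expanding shows that
\[
y_i\sqrt{UV}-M_i=(y_i-1)\sqrt U(\sqrt V-\sqrt U)+\big[U(y_i-1)-\alpha(R_i-U)\big]+\big[\alpha(\bar U-U)-\Delta\big].
\]
The third term has absolute value at most $\Delta$, because $0\le\bar U-U\le2\Delta$. The second is nonpositive by concavity of $x^\alpha$. Since $\sum_Ap_iy_i=1$, its absolute value has $p$-average $\alpha(\bar U-U)\le2\Delta$. For the first term, Pinsker's inequality and $y^\rho\ge y+(\rho-1)y\log y$ give
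\[
\Big(\sum_Ap_i|y_i-1|\Big)^2\le2\sum_Ap_iy_i\log y_i\le\frac{2}{\rho-1}\cdot\frac{\bar U-U}{U}.
\]
The first term thus contributes at most $\sqrt{2/(\rho-1)}\,\sqrt{\bar U-U}\,|\sqrt V-\sqrt U|$, which is at most $\sqrt{2/(\rho-1)}\,\Delta$ by Equation~\eqref{eq:delta}. This proves Equation~\eqref{eq:pointwise}. $\qquad\blacksquare$

\begin{lemma}[Entropy]
\label{lem:entropy}
We have \emph{(i)} $\partial H_A/\partial\rho_A\ge\frac12\Var\iota_A$, \emph{(ii)} $\kappa_AH_A\le1+\sqrt{\Var\iota_A}$, and \emph{(iii)} for every $\lambda>0$,
\[
u_A+u_B\le\frac{2\log(8/\delta)+H_A+H_B}{\lambda n}+\frac{2\psi(\lambda)}{\lambda}.
\]
\end{lemma}

\emph{(i)} Let $h(z)=\E[\iota_A\mid z]$ be the entropy of $p(z)$. Differentiation in $\rho_A$ gives $\partial\log\|P\|_A=h$ and $\partial h=\Var(\iota_A\mid z)/\rho_A$. The first identity gives $\partial\log Q=(h-H_A)/2$. Therefore
\[
\partial H_A=\tfrac12\Var h+\rho_A^{-1}\E\Var(\iota_A\mid z)\ge\tfrac12\Var\iota_A .
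\]

\emph{(ii)} Since $\kappa_A=\E e^{-\iota_A}$, we have $\kappa_AH_A=\E[\iota_Ae^{-\iota_A}]+\E[(H_A-\iota_A)e^{-\iota_A}]$. The first term is at most $1$ and the second is at most $\E|H_A-\iota_A|$.

\emph{(iii)} Given $(z,g)$, draw $\theta$ from the posterior with label $g$, so that $u_A=\E[\widehat Z_g-\mu_g(\theta)]$. The relative entropy of this law of $(\theta,z)$ with respect to $\pi(\theta)\theta^{\otimes n}(z)$ is $D_A=\E\log(Qp_g/P_g)$. Substituting $P_g=\|P\|_A\,p_g^{\rho_A}$ gives
\[
D_A=-\log F_n+\tfrac12\E\log\frac{\|P\|_B}{\|P\|_A}+(\rho_A-1)H_A .
\]
The middle terms cancel in $D_A+D_B$, which is therefore at most $2\log(8/\delta)+H_A+H_B$. The label is a function of $\theta$, so the Donsker--Varadhan inequality and Equation~\eqref{eq:bennett} give $\lambda nu_A\le D_A+n\psi(\lambda)$. Add the same bound for $B$. $\qquad\blacksquare$

\subsection{Choice of parameters}
\label{app:parameters}
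Fix $\varepsilon\in(0,1)$ and consider any sequence of problems with $\zeta:=\gamma/\sigma^2\to0$ and $N/\delta\to\infty$. Implied constants depend only on $\varepsilon$. Put
\[
\ell=\log\max\{N,8/\delta\}\to\infty,\qquad \tau=\max\Big\{\varepsilon,\sqrt{\log(8/\delta)/\ell}\Big\}\in[\varepsilon,1],
\]
\[
m_1=\Big\lceil\frac{2\sigma^2\ell}{\gamma^2}(1+\tau+2\varepsilon)^2\Big\rceil,\qquad
m=\Big\lfloor\frac{2\sigma^2\ell}{\gamma^2}(1+\tau+3\varepsilon)^2\Big\rfloor,\qquad r=\lceil8\zeta m\rceil .
\]
Both $m$ and $m-m_1$ have order $\ell/(\gamma\zeta)$, and $r$ has order $\ell/\gamma$. In particular $2\ell\le r\le m_1$ eventually. Suppose that this budget $m$ fails along a subsequence, so that the preceding construction applies.

\paragraph{A regular sample size and regular exponents.} Choose $n$ uniformly from $\{m_1,\dots,m-1\}$, and independently choose $\rho_A$ and $\rho_B$ uniformly from $[1+\tau-\varepsilon/2,\,1+\tau]$. By Equation~\eqref{eq:monotone}, the nonnegative increments $\log(F_k/F_{k+1})$ for $0\le k<m$ sum to at most $2\ell$. Hence $\log(F_n/F_{n+1})$ has average at most $2\ell/(m-m_1)$, and $\log(F_{n-r}/F_n)$ has average at most $2\ell r/(m-m_1)$. Integrating Lemma~\ref{lem:entropy}(i) shows that $\Var\iota_A$ and $\Var\iota_B$ each have average at most $4\ell/\varepsilon$. By Markov's inequality, some choice of $(n,\rho_A,\rho_B)$ keeps all four quantities within five times these bounds. Fix it, so that
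\begin{equation}
\log\frac{F_n}{F_{n+1}}=O(\gamma\zeta),\qquad\log\frac{F_{n-r}}{F_n}=O(\zeta\ell),\qquad\Var\iota_A+\Var\iota_B=O(\ell).
\label{eq:regular}
\end{equation}
Set $s=\sigma\sqrt{2\ell/n}$ and $\lambda=s/\sigma^2$. The range of $n$ gives
\begin{equation}
1+\tau+2\varepsilon\le\gamma/s\le1+\tau+3\varepsilon .
\label{eq:ratio}
\end{equation}
Thus $\lambda\le\zeta$ and $r\ge e^2\lambda n$. Also $\ell/(\lambda n)=\sigma^2\lambda/2=s/2$, and $\psi(x)=(1+o(1))\sigma^2x^2/2$ uniformly for $0<x\le\lambda$.

\paragraph{The weights have small entropy.} We have $e^{-r}F_0/F_n\le e^{2\ell-r}\le1$. Lemmas~\ref{lem:tilt} and~\ref{lem:cavity}, with Equation~\eqref{eq:regular} and $\rho_A-1\ge\varepsilon/2$, therefore give
\begin{equation}
v_A\le(1+o(1))s,\qquad c_A=\rho_Av_A+o(s).
\label{eq:vc}
\end{equation}
By the first claim of Lemma~\ref{lem:margin}, $\gamma(1-\kappa_A)\le(1+\tau+o(1))s$. Equation~\eqref{eq:ratio} then forces $\kappa_A\ge\varepsilon/3$ eventually, and Lemma~\ref{lem:entropy}(ii) gives $H_A=O(\sqrt\ell)$. The same holds for $B$.

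\paragraph{The contradiction.} Apply Lemma~\ref{lem:entropy}(iii) with $\tau\lambda$ in place of $\lambda$. Since $\log(8/\delta)\le\tau^2\ell$,
\[
u_A+u_B\le\frac{2\tau^2\ell+o(\ell)}{\tau\lambda n}+(1+o(1))\sigma^2\tau\lambda=(2\tau+o(1))s .
\]
Equation~\eqref{eq:vc} and $0\le2-\rho_A\le1-\tau+\varepsilon/2$ give $2v_A-c_A\le(1-\tau+\varepsilon/2+o(1))s$, and likewise for $B$. The second claim of Lemma~\ref{lem:margin} now yields
\[
\gamma/s\le2\tau+(1-\tau+\varepsilon/2)+o(1)=1+\tau+\varepsilon/2+o(1),
\]
which contradicts Equation~\eqref{eq:ratio}.

Hence eventually $m_{\mathrm{ind}}\le m_0+m$. Here $m_0=O(\ell/\gamma)=o(m)$, and
\[
(1+\tau+3\varepsilon)\sqrt\ell\le(1+4\varepsilon)\big(\sqrt\ell+\sqrt{\log(8/\delta)}\big)=(1+4\varepsilon+o(1))\big(\sqrt{\max\{a,b\}}+\sqrt b\big).
\]
Since $\varepsilon$ and the sequence were arbitrary, the upper bound in Equation~\eqref{eq:main} follows. $\qquad\blacksquare$

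\section{The tournament}
\label{app:tournament}
\subsection{Proof of Theorem~\ref{thm:tournament}}
Write $v=(\eta+1)/4$ and $c=(\eta+8)/3$, so that $\beta=\gamma/(v+c\gamma)<1/c$. Fix a match and let $S_A=\sum_AW_i^{-\eta}$ and $S_B=\sum_BW_i^{-\eta}$. We first show that each probe, whatever its scores, increases $\log(S_AS_B)$ by at most $\eta v\beta^2/(1-c\beta)$.

Let $p$ be the current weights on $A$, let $x,y$ be as in Algorithm~\ref{alg:tournament}, and put $d=x-y$. The probe multiplies $S_A$ by
\[
(1+\beta d)^{-\eta}\sum_Ap_i(1+\xi_i)^{-\eta},\qquad \xi_i=\frac{\beta(Z_{t,i}-x)}{1+\beta d}.
\]
With $\beta'=\beta/(1-\beta)$ we have $|\xi_i|\le\beta'$, $\sum_Ap_i\xi_i=0$ and $\sum_Ap_i\xi_i^2\le\beta'^2x(1-x)$. From the quadratic term on, consecutive coefficients of the binomial series have ratio at most $(\eta+2)/3$ in absolute value, and $\beta'<3/(\eta+5)$. Hence
\[
(1+\xi_i)^{-\eta}\le1-\eta\xi_i+\frac{\eta(\eta+1)}{2}\cdot\frac{\xi_i^2}{1-(\eta+2)\beta'/3}.
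\]
Furthermore,
\[
\frac{\beta'^2}{1-(\eta+2)\beta'/3}=\frac{\beta^2}{(1-\beta)(1-(\eta+5)\beta/3)}\le\frac{\beta^2}{1-c\beta}.
\]
The same calculation applies to $B$ with $-d$ in place of $d$, and $-\log(1-\beta^2d^2)\le\beta^2d^2/(1-c\beta)$. The increase of $\log(S_AS_B)$ is therefore at most
\[
\frac{\eta\beta^2}{1-c\beta}\Big[(x-y)^2+\frac{\eta+1}{2}\big(x(1-x)+y(1-y)\big)\Big].
\]
The bracket equals $1-(x+y-1)^2+\frac{\eta-3}{2}(x(1-x)+y(1-y))$, which is at most $1+(\eta-3)/4=v$, as claimed.

Suppose that the gold is in $A$, the other case being symmetric. The weights on $B$ depend only on earlier probes, so the margin gives $\E[Z_{t,\star}-y\mid Z_1,\dots,Z_{t-1}]\le-\gamma$. The final value of $W_\star$ thus has mean at most $e^{-m\beta\gamma}$. If $A$ loses, then
\[
W_\star^{-2\eta}\le S_A^2\le S_AS_B\le|A||B|\exp\Big(\frac{m\eta v\beta^2}{1-c\beta}\Big)=|A||B|\,e^{m\eta\beta\gamma}.
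\]
By Markov's inequality this has probability at most $(|A||B|)^{1/(2\eta)}e^{-m\beta\gamma/2}$.

The splits are fixed in advance, so the matches that the gold must win do not depend on the scores. In the $k$th of them, counted from $k=0$, both halves have size at most $2^{\lceil\log_2N\rceil-1-k}\le2^{-k}N$. A union bound with $\sum_{k\ge0}2^{-k/\eta}\le1+\eta/\log2\le2\eta$ gives the error bound $2\eta N^{1/\eta}e^{-m\beta\gamma/2}$. $\qquad\blacksquare$

\subsection{The upper bound in Theorem~\ref{thm:stateful}}
Apply Lemma~\ref{lem:twins} and then Theorem~\ref{thm:tournament} at error $\delta/2$. The total budget is
\[
(1+O(\gamma))\,\frac{\eta+1}{2\gamma^2}\Big(b+\frac a\eta+\log(4\eta)\Big)+m_0 .
\]
For $\eta=\max\{3,\sqrt{a/b}\}$ we have $(\eta+1)\log(4\eta)=o(a+b)$, because $b\ge\log2$. Also $m_0=o((a+b)/\gamma^2)$. The remaining term $(\eta+1)(b+a/\eta)/(2\gamma^2)$ is the stated budget. $\qquad\blacksquare$

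\section{Matching lower bounds}
\label{app:lower}
It suffices to use binary scores and $\sigma=1/2$. The map $Y\mapsto\frac12+2\sigma(Y-\frac12)$ turns a binary instance of margin $\gamma/(2\sigma)$ into one of margin $\gamma$ and variance at most $\sigma^2$, and $\gamma/(2\sigma)\to0$ when $\gamma/\sigma^2\to0$.

Let $L=a+b\to\infty$. If a claimed lower bound fails, there is a sequence of sufficient budgets $m$ with $a/L\to\bar a$, $b/L\to\bar b$ and $m\gamma^2/L\to T$, where $T$ is below the claimed constant. A rule may ignore probes, so we may take $T$ as close to that constant as we wish. We show that the error eventually exceeds $\delta=e^{-(\bar b+o(1))L}$.

We use the moderate deviation estimate for binomials, a standard consequence of Stirling's formula. If $\gamma\to0$, $L\to\infty$, $n\gamma^2/L\to T>0$ and $p\to p_0\in(0,1)$, then $S\sim\mathrm{Bin}(n,p)$ satisfies, for fixed $x>0$ and either sign,
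\begin{equation}
\Pr[\pm(S/n-p)\ge x\gamma]=\exp\Big(-\Big(\frac{Tx^2}{2p_0(1-p_0)}+o(1)\Big)L\Big).
\label{eq:md}
\end{equation}
The exponent is continuous and strictly increasing in $x$, so the estimate also holds with a strict inequality and for a window $[x\gamma,x'\gamma)$ with fixed $x'>x$. We call $X_j=(\widehat Z_j-\frac{1-\gamma}{2})/\gamma$ the position of candidate $j$.

\subsection{Independent probes}
\paragraph{An anticorrelated pair.} The gold is uniform on two given candidates and has scores $\Ber(\frac{1-\gamma}{2})$. The other of the two scores $1-Z_{t,\star}$, and any further candidates score $1$. The Bayes rule picks the smaller total in the pair. By Equation~\eqref{eq:md} it errs with probability at least
\begin{equation}
\Pr[X_\star>1/2]=e^{-(T/2+o(1))L}.
\label{eq:pair}
\end{equation}
Hence $T\ge2\bar b$ is necessary.

\paragraph{An independent crowd.} Let $\bar a>0$. The gold is uniform on all $N$ candidates and has scores $\Ber(\frac{1-\gamma}{2})$, the others have scores $\Ber(\frac{1+\gamma}{2})$, and all scores are independent. The posterior probability that $j$ is the gold decreases with $X_j$, so the Bayes rule picks a smallest position. If $x<1$ and $2T(1-x)^2<\bar a$, then Equation~\eqref{eq:md} and independence show that some wrong position is below $x$ with probability tending to one.

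Suppose that $\sqrt{2T}<\sqrt{\bar a}+\sqrt{\bar b}$. If $\bar b>0$, take $x=\sqrt{\bar b}/(\sqrt{\bar a}+\sqrt{\bar b})$. The error is then at least $(1-o(1))\Pr[X_\star\ge x]=e^{-(2Tx^2+o(1))L}$, which exceeds $\delta$ because $2Tx^2<\bar b$. If $\bar b=0$, take $x<0$ close to zero, and the error tends to one. Thus $T\ge(\sqrt{\bar a}+\sqrt{\bar b})^2/2$ is necessary.

The larger of the two bounds is $(\sqrt{\bar b}+\sqrt{\max\{\bar a,\bar b\}})^2/2$, which completes the proof of Theorem~\ref{thm:main}. $\qquad\blacksquare$

\subsection{Stateful candidates}
The two instances above prove the lower bound of Theorem~\ref{thm:stateful} when $\bar a=0$ or $\bar a\ge9\bar b$. Otherwise put $T_1=8\bar a/9$, and take $T$ with $T_1<T<2\bar b+2\bar a/3$.

Run the independent crowd for the first $\lfloor T_1L/\gamma^2\rfloor$ probes, and rank the candidates by increasing position, with ties broken by index. If the gold is ranked first or second, run the anticorrelated pair on those two candidates for the remaining probes. If not, continue with the crowd. The conditional margin is at least $\gamma$ throughout.

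For a first-phase history $h$, let $P_{(k)}(h)$ be the joint probability of $h$ and of the event that the candidate of rank $k$ is the gold. It is nonincreasing in $k$. Let $R_1$ and $R_2$ be the second-phase laws when the gold has rank one and rank two. The Bayes error is at least
\[
\sum_h\sum_{z}\min\{P_{(1)}(h)R_1(z),\,P_{(2)}(h)R_2(z)\}\ge\Pr[\text{gold has rank }2]\;e^{-((T-T_1)/2+o(1))L},
\]
by $P_{(1)}\ge P_{(2)}$ and Equation~\eqref{eq:pair}.

To estimate the probability of rank two, note that $2T_1(3/4)^2=\bar a$ and fix $1/4<x<x'<1$. After the first phase, some wrong position is below $x$ with probability tending to one. Let $J$ be twice the expected number of wrong positions below $x'$, so that $J=\exp((\bar a-2T_1(1-x')^2+o(1))L)$. With probability at least $1/2$ there are at most $J$ such positions. Independently, $X_\star\in[x,x')$ with probability $e^{-(2T_1x^2+o(1))L}$. When all three events occur, the gold's rank lies between $2$ and $J+1$. Rank two is the most likely of these ranks, so
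\[
\Pr[\text{gold has rank }2]\ge\exp\big(-(2T_1x^2+\bar a-2T_1(1-x')^2+o(1))L\big).
\]
As $x$ and $x'$ decrease to $1/4$, the coefficient of $L$ tends to $\bar a/9$. The Bayes error is therefore at least $\exp(-(\bar a/9+(T-T_1)/2+o(1))L)$. Since $\bar a/9+(T-T_1)/2=T/2-\bar a/3<\bar b$, it eventually exceeds $\delta$. This completes the proof of Theorem~\ref{thm:stateful}. $\qquad\blacksquare$

\section{Proof of Proposition~\ref{prop:nearest}}
\label{app:nearest}
By Hoeffding's inequality, with probability at least $1-\delta$ the gold's empirical mean exceeds its expectation by at most $\sqrt{\log(2/\delta)/(2m)}$, and every wrong empirical mean falls short of its expectation by at most $\sqrt{\log(2N/\delta)/(2m)}$. The rule is correct when the two radii sum to less than $\gamma$, which gives the upper bound.

For the lower bound use the notation of Appendix~\ref{app:lower}, where $\bar a+\bar b=1$. Theorem~\ref{thm:main} covers $\bar a=0$ and $\bar b=0$ and excludes $T=0$. Assume therefore that $\bar a,\bar b>0$ and $0<\sqrt{2T}<c<1+\sqrt{\bar b}$ for some $c$. Put $\varrho=\sqrt{\bar b}$, $x=\varrho/c$ and $y=\bar a/c$. Since $1-\varrho^2=\bar a$,
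\[
2Tx^2<\bar b,\qquad \frac{2Ty^2}{1-\varrho^2}<\bar a,\qquad (1+\varrho)x+y>1 .
\]
Let the gold have scores $\Ber(\frac{1-\gamma}{2})$. Given the gold's score on a probe, let the $N-1$ wrong scores be independent Bernoulli variables with mean $\frac{1+\gamma}{2}-\varrho(Z_{t,\star}-\frac{1-\gamma}{2})$. This is an i.i.d.\ instance with margin $\gamma$.

The event $X_\star\in[x,x+1)$ has probability $e^{-(2Tx^2+o(1))L}$. Condition on any gold sequence in this event. Each wrong position has conditional mean at most $1-\varrho x$. Each wrong total is a sum of two independent binomials with $(\frac12+o(1))m$ trials and success probabilities tending to $(1\pm\varrho)/2$. By Equation~\eqref{eq:md}, both proportions fall at least $y\gamma$ below their means with probability $\exp(-(2Ty^2/(1-\varrho^2)+o(1))L)$, uniformly over these gold sequences. The wrong candidates are conditionally independent, so with conditional probability tending to one this happens to at least one of them. Its position is then at most $1-\varrho x-y<x\le X_\star$, and the rule errs. The error is thus at least $e^{-(2Tx^2+o(1))L}$, which eventually exceeds $\delta$. $\qquad\blacksquare$

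\end{document}
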